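# ON OPTIMAL RATES OF DECONVOLUTION FOR THE REPEATED MEASUREMENTS MODEL WITH SUPERSMOOTH ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform estimation of the densities of the error-free variable and of the measurement error from two repeated measurements. The error distribution is unknown, supersmooth and possibly asymmetric. We assume bounded fourth moments and two-sided bounds on both characteristic functions. When both functions decay exponentially with a common exponent $\rho>1$, we determine the minimax rate for each density, including its logarithmic factor. This rate is faster, by a power of the sample size, than the one obtained by Kurisu and Otsu for the Li–Vuong estimator. It is attained by an estimator tuned with the decay parameters. For arbitrary exponents, and also for an ordinary smooth error-free variable, a fully data-driven estimator is minimax up to logarithmic factors. We also give confidence bands that need no subsampling.

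## 1. Introduction

This paper determines how fast the latent densities in the repeated measurements model $Y_1=X+\epsilon_1$, $Y_2=X+\epsilon_2$ can be estimated when the errors are supersmooth and their distribution is unknown. The densities $f_X$ and $f_\epsilon$ are identified by Kotlarski's (1967) identity. Li and Vuong (1998, hereafter LV) turned the identity into an estimator which, unlike that of Delaigle, Hall and Meister (2008), allows asymmetric errors.

Upper bounds for estimators of this type have been improved several times. Bonhomme and Robin (2010) treated multi-factor models with unbounded supports. Comte and Kappus (2015) bounded the $L_2$ risk, but did not work out rates when both densities are supersmooth. Kurisu and Otsu (2022a) obtained uniform rates under weak moment conditions. Chen and Zhang (2025) sharpened those rates and proposed estimators, based on a variant of the identity, that converge faster in some cases. The closest work is Kurisu and Otsu (2022b, hereafter KO). If the characteristic functions of $X$ and $\epsilon$ decay like $\exp(-|u|^\rho/\mu_x)$ and $\exp(-|u|^\rho/\mu_\epsilon)$, their Theorem 1 (ii) and Corollary 1 (ii) give the uniform rates

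$$n^{-\frac{\mu_\epsilon}{2(\mu_x+\mu_\epsilon)}}\ \text{ for } f_X,\qquad n^{-\frac{\mu_x}{2(\mu_x+\mu_\epsilon)}}\ \text{ for } f_\epsilon,$$

up to logarithms. KO list the optimal rates as an open question.

Related optimality results concern other settings. Fan (1991) and Butucea and Tsybakov (2008) consider one measurement with a known error density; see also Lacour (2006) for explicit upper bounds. Capitao-Miniconi, Gassiat and Lehéricy (2024) find a logarithmic minimax rate for repeated measurements with compactly supported $X$ and essentially unrestricted noise.

We obtain three results, under bounded fourth moments and two-sided bounds on the characteristic functions. The lower bounds require the constant in these conditions to be sufficiently large.

First, for a common exponent $\rho>1$, the minimax rates are

$$n^{-\frac{2^{\rho-1}\mu_\epsilon}{2(\mu_x+2^{\rho-1}\mu_\epsilon)}}\ \text{ for } f_X,\qquad n^{-\frac{\bar\mu}{2(\mu_\epsilon+\bar\mu)}}\ \text{ for } f_\epsilon,\qquad \bar\mu=\Big(\mu_x^{\frac1{\rho-1}}+\mu_\epsilon^{\frac1{\rho-1}}\Big)^{\rho-1},$$

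multiplied by powers of $\log n$ that we determine exactly (Theorem 1). Both are polynomially faster than the rates of KO. For Gaussian-type decay with $\mu_x=\mu_\epsilon$, the power $n^{-1/4}$ becomes $n^{-1/3}$.

Second, an estimator that uses no decay parameter is minimax up to logarithms for any supersmooth error, whether $f_X$ is supersmooth or ordinary smooth (Theorem 2).

Third, we construct full-sample confidence bands whose widths are within a logarithmic factor of the minimax rate. One is data-driven and conservative. The other is for a common exponent $\rho>1$ and is asymptotically exact under a condition on the phases. The bands of KO use subsamples, and those of Kato, Sasaki and Ura (2021) are based on moment restrictions.

The gain in the power of $n$ has a simple source. LV evaluate the joint characteristic function of $(Y_1,Y_2)$ on a coordinate axis. The version of the identity in Evdokimov (2010) evaluates it on the anti-diagonal. For $\rho>1$, the most informative frequencies lie on neither line. We therefore use these lines only for pilot estimators, which are needed at lower frequencies, where they are very accurate. The exact logarithmic factor requires a further device: a trigonometric weight that converts moment bounds into a reduction of variance.

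Several ingredients have precedents. Deconvolving the average of the replicates is familiar for symmetric errors (e.g., Kato and Sasaki, 2018). Bonhomme and Robin (2010) treat all latent factors alike and allow a choice of the direction of integration. Our product formula for the pilots resembles the phase recursion of Knox and Thompson (1974). Our data-driven cutoff is a first-crossing rule as in Politis (2003) and Duval and Kappus (2019). The lower bounds use the two-point Fourier method of Fan (1991) and Butucea and Tsybakov (2008). The Rayleigh limit behind Theorem 3 was found for known errors by van Es and Gugushvili (2008).

We do not treat ordinary smooth errors. Outside the cases in Theorem 1 and Theorem 2 (iii), our upper and lower bounds differ by a power of $\log n$.

Section 2 defines the basic estimators and linearizes them. Section 3 gives the convergence rates (Section 3.1) and the confidence bands (Section 3.2). Appendix A contains the proofs.

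**Notation.** Let $\mathrm i=\sqrt{-1}$, $\langle u\rangle=(1+u^2)^{1/2}$ and $\delta_n=(n^{-1}\log n)^{1/2}$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends neither on $n$, nor on the frequencies, nor on the member of the class $\mathcal P$ defined below. We write $a\asymp b$ if $a\lesssim b\lesssim a$. The positive constants $c$ and $K$ may change from line to line, and $n$ is always taken sufficiently large.

## 2. Linearization lemmas

### 2.1. Setup and estimators

We observe $n$ independent copies of

$$Y_1=X+\epsilon_1,\qquad Y_2=X+\epsilon_2. \tag{1}$$

Fix a constant $\bar C$, and let $\varphi_x$ and $\varphi_\epsilon$ be the characteristic functions of $X$ and $\epsilon_1$.

**Assumption M.** *The variables $X,\epsilon_1,\epsilon_2$ are independent, $\epsilon_1$ and $\epsilon_2$ have the same distribution, $E[\epsilon_1]=0$, and $E[X^4]+E[\epsilon_1^4]\le\bar C$.*

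**Assumption S.** *For $k\in\{x,\epsilon\}$ and all $u\in\mathbb R$,*

$$\bar C^{-1}m_k(u)\le|\varphi_k(u)|\le\bar Cm_k(u),\qquad m_k(u)=\langle u\rangle^{\beta_k}\exp(-|u|^{\rho_k}/\mu_k),$$

*where $\beta_k\in\mathbb R$, $\mu_k>0$, $\rho_\epsilon>0$ and $\rho_x\ge0$. If $\rho_x=0$, the exponential factor of $m_x$ is omitted and $\beta_x<-1$.*

Let $\mathcal P$ be the class of models satisfying both assumptions, for given $\bar C$ and given decay parameters $(\beta_k,\rho_k,\mu_k)$. The densities $f_X$ and $f_\epsilon$ are taken to be continuous.

**Remark 1.** Every model with supersmooth errors covered by Theorem 1 (ii) or Theorem 2 (a) of KO belongs to $\mathcal P$ for some $\bar C$. In the ordinary smooth case, our $\beta_x$ is the negative of theirs. We do not need their condition on $d\log\varphi_x/du$.

Both densities can be handled at once by relabeling the variables as follows.

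| Target | $(Z_0,Z_1,Z_2)$ | $(V_1,V_2)$ |
|---|---|---|
| $f_X$ | $(X,\epsilon_1,\epsilon_2)$ | $(Y_1,Y_2)$ |
| $f_\epsilon$ | $(\epsilon_1,-\epsilon_2,X)$ | $(Y_1-Y_2,Y_1)$ |

In either row, $V_1=Z_0+Z_1$ and $V_2=Z_0+Z_2$ are observed, $E[Z_1]=0$, and the target is the density $f_0$ of $Z_0$. For $k=0,1,2$, the symbols $f_k,\varphi_k,m_k,\beta_k,\rho_k,\mu_k$ refer to $Z_k$. Put $D=V_1-V_2$ and

$$\psi(u_1,u_2)=E[e^{\mathrm i(u_1V_1+u_2V_2)}]=\varphi_0(u_1+u_2)\varphi_1(u_1)\varphi_2(u_2). \tag{2}$$

Let $\psi_D(u_1,u_2)=\mathrm iE[De^{\mathrm i(u_1V_1+u_2V_2)}]$, and let $\hat\psi,\hat\psi_D$ be the corresponding sample averages. Since $\psi_D/\psi=(\varphi_1'/\varphi_1)(u_1)-(\varphi_2'/\varphi_2)(u_2)$, Kotlarski's identity reads

$$\varphi_1(v)=\exp\int_0^v\Big\{\frac{\psi_D(s,0)}{\psi(s,0)}-\psi_D(0,0)\Big\}ds,\qquad \varphi_2(v)=\exp\Big\{-\int_0^v\frac{\psi_D(0,s)}{\psi(0,s)}ds\Big\}. \tag{3}$$

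We use the sample versions $\bar\varphi_1,\bar\varphi_2$ of (3) only on $[0,1]$. For any $v\ge0$, set $J=\lfloor v\rfloor+1$ and $\eta=v/J$, and define the pilot estimators

$$\check\varphi_1(v)=\bar\varphi_2(\eta)^J\prod_{j=1}^J\frac{\hat\psi(j\eta,0)}{\hat\psi((j-1)\eta,\eta)},\qquad \check\varphi_2(v)=\bar\varphi_1(\eta)^J\prod_{j=1}^J\frac{\hat\psi(0,j\eta)}{\hat\psi(\eta,(j-1)\eta)}. \tag{4}$$

By (2), the population versions of these products telescope to $\varphi_1(v)$ and $\varphi_2(v)$. Each $v\in[0,u]$ now gives an estimator of $\varphi_0(u)$:

$$\hat\varphi(u;v)=\frac{\hat\psi(v,u-v)}{\check\varphi_1(v)\check\varphi_2(u-v)}. \tag{5}$$

An estimator is set to zero whenever its formula is undefined. The accuracy of (5) is governed by

$$m(u,v)=m_0(u)m_1(v)m_2(u-v),\qquad \kappa(u)=\max_{0\le v\le u}m_1(v)m_2(u-v),\qquad M(u)=m_0(u)\kappa(u). \tag{6}$$

### 2.2. General case

Define

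$$e_n(u,v)=\frac{(1+u)\delta_n}{m(u,v)}\{m_1(v)+m_2(u-v)\}.$$

**Lemma 1.** *[Linear form of $\hat\varphi$] Under Assumptions M and S, there are $c>0$ and events $\Omega_n$ with $\inf_{\mathcal P}\Pr(\Omega_n)\to1$ such that, on $\Omega_n$, for all $0\le v\le u\le n$ with $e_n(u,v)\le c$,*

$$\left|\frac{\varphi_1(v)\varphi_2(u-v)}{\check\varphi_1(v)\check\varphi_2(u-v)}-1\right|\lesssim e_n(u,v), \tag{7}$$

$$\left|\hat\varphi(u;v)-\varphi_0(u)-\frac{(\hat\psi-\psi)(v,u-v)}{\varphi_1(v)\varphi_2(u-v)}\right|\lesssim e_n(u,v)\frac{m(u,v)+\delta_n}{m_1(v)m_2(u-v)}. \tag{8}$$

**Remark 2.** The endpoints $v\in\{0,u\}$ correspond to the axes and the anti-diagonal in the frequency plane of $(Y_1,Y_2)$. There the factor $m_1(v)+m_2(u-v)$ is of order one. If both densities are supersmooth and $v/u$ stays away from $0$ and $1$, this factor is exponentially small.

### 2.3. Case of a common exponent $\rho>1$

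Let $\rho_x=\rho_\epsilon=\rho>1$. The strictly convex function $g(s)=|s|^\rho/\mu_1+|1-s|^\rho/\mu_2$ attains its minimum $1/\mu_*$ at $\lambda\in(0,1)$, where

$$\lambda=\frac{\mu_1^{1/(\rho-1)}}{\mu_1^{1/(\rho-1)}+\mu_2^{1/(\rho-1)}},\qquad \mu_*=\big(\mu_1^{1/(\rho-1)}+\mu_2^{1/(\rho-1)}\big)^{\rho-1}. \tag{9}$$

For $v/u$ near $\lambda$, the polynomial factors in $m_1(v)m_2(u-v)$ are of order $\langle u\rangle^{\beta_1+\beta_2}$. Elsewhere $g(v/u)\ge g(\lambda)+c$. Thus $\varphi_*(u)=\varphi_1(\lambda u)\varphi_2((1-\lambda)u)$ satisfies

$$|\varphi_*(u)|\asymp\kappa(u)\asymp\langle u\rangle^{\beta_1+\beta_2}\exp(-u^\rho/\mu_*),\qquad u\ge0. \tag{10}$$

For a cutoff $U$, which plays the role of an inverse bandwidth, let

$$\hat f_U(t)=\frac1\pi\operatorname{Re}\int_0^Ue^{-\mathrm iut}\hat\varphi(u;\lambda u)\,du.$$

**Lemma 2.** *[Asymptotic linear form of $\hat f_U$] Let Assumptions M and S hold with $\rho_x=\rho_\epsilon=\rho>1$, and let $U$ be a nonrandom sequence with*

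$$M(U)=n^{-1/2+o(1)}. \tag{11}$$

*Then there is $c>0$ such that, on $\Omega_n$,*

$$\sup_{t\in\mathbb R}\Big|\hat f_U(t)-f_0(t)-\frac1n\sum_{j=1}^n\{\Lambda_j(t)-E[\Lambda_j(t)]\}\Big|\lesssim\frac{n^{-1/2-c}}{\kappa(U)}+U^{1-\rho}m_0(U),$$

*where $\Lambda_j(t)=\pi^{-1}\operatorname{Re}\int_0^Ue^{\mathrm iu(S_j-t)}\varphi_*(u)^{-1}du$ and $S_j=\lambda V_{1,j}+(1-\lambda)V_{2,j}$.*

**Remark 3.** The linear term is that of a deconvolution estimator with a known error distribution. For $f_X$, the variable $S_j$ is the average of the two measurements.

## 3. Applications

### 3.1. Optimal convergence rates

We call $a_n$ a *lower bound* on $\mathcal P$ if, for each $t_0\in\mathbb R$, there is $c>0$ with

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal P}\Pr\{|T_n-f_0(t_0)|\ge ca_n\}\ge\tfrac14, \tag{12}$$

where $T_n$ ranges over all estimators. Such a bound also holds for the supremum loss on any nonempty set.

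Consider first a common exponent $\rho>1$. Define

$$\theta=\frac{\mu_*}{\mu_0+\mu_*},\qquad \gamma=\frac{7\rho-6}4\vee(3\rho-4),\qquad r_n^*=n^{-\theta/2}(\log n)^{\frac{1-\rho+\beta_0-\theta(\beta_x+2\beta_\epsilon+\gamma)}{\rho}}. \tag{13}$$

Let $U$ be the smallest $u\ge1$ with $u^\gamma M(u)=n^{-1/2}$. Set $L=U^{\rho-1}$ and $W=U^{1-\rho/2}$. Then $LW\ge1$, and (10) gives

$$U^\rho\asymp\log n,\qquad U^{-\gamma}=L^{-2}(W^{-1/2}\wedge W^2),\qquad m_0(U)/L\asymp r_n^*. \tag{14}$$

We modify $\hat f_U$ just below the cutoff. Let $U_0=U-(\log U)^2/L$. For $0\le u<U_0$, put $\hat\varphi^{\rm opt}(u)=\hat\varphi(u;\lambda u)$. For $U_0\le u\le U$, put $z=1+L(U-u)$ and

$$\omega_{u,j}=\big\{(1-e^{\mathrm izV_{1,j}/L})(1-e^{\mathrm izV_{2,j}/L})(1-e^{\mathrm izWD_j})\big\}^2,\qquad \tilde\Phi(u,v)=\frac1n\sum_{j=1}^n\omega_{u,j}e^{\mathrm i(uV_{2,j}+vD_j)},$$

$$\hat\varphi^{\rm opt}(u)=\frac1{2W}\int_{\lambda U-W}^{\lambda U+W}\frac{\tilde\Phi(u,v)}{\check\varphi_1(v)\check\varphi_2(u-v)}\,dv. \tag{15}$$

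The density estimator is $\hat f^{\rm opt}(t)=\pi^{-1}\operatorname{Re}\int_0^Ue^{-\mathrm iut}\hat\varphi^{\rm opt}(u)\,du$.

**Theorem 1.** *Let Assumptions M and S hold with $\rho_x=\rho_\epsilon=\rho>1$, and let $f_0$ be $f_X$ or $f_\epsilon$.*

**(i):** *Uniformly over $\mathcal P$, $\ \sup_{t\in\mathbb R}|\hat f^{\rm opt}(t)-f_0(t)|=O_p(r_n^*)$.*

**(ii):** *If $\bar C$ exceeds a constant depending only on the decay parameters, then $r_n^*$ is a lower bound on $\mathcal P$.*

**Remark 4.** For $f_X$ we have $\mu_*=2^{\rho-1}\mu_\epsilon>\mu_\epsilon$. For $f_\epsilon$ we have $\mu_*=\bar\mu>\mu_x\vee\mu_\epsilon$. Hence $\theta/2$ strictly exceeds the exponent in Corollary 1 (ii) of KO for both targets. The rate for $f_\epsilon$ is also always faster than $n^{-1/4}$.

**Remark 5.** The two hypotheses in the proof of (ii) share the density that is not the target. Revealing that density therefore cannot improve the minimax rate. For small $\vartheta$ in (22), both hypotheses also satisfy KO's condition on $d\log\varphi_x/du$ with $\delta_1=\rho-1$.

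We turn to arbitrary exponents and a data-driven estimator. Let $\hat M(u)=\max_{0\le v\le u}|\hat\psi(v,u-v)|$, and let $\hat v(u)$ be the smallest maximizer. Define

$$\hat U=\inf\Big\{u\ge0:\hat M(u)\le\frac{(1+u)\log n}{\sqrt n}\Big\},\qquad \hat f^{\rm ad}(t)=\frac1\pi\operatorname{Re}\int_0^{\hat U}e^{-\mathrm iut}\hat\varphi(u;\hat v(u))\,du.$$

Let $U_n$ be the smallest $u\ge1$ with $M(u)=n^{-1/2}$, and put $r_n=U_n^{1-\rho_0}m_0(U_n)$.

**Theorem 2.** *Let Assumptions M and S hold, and let $f_0$ be $f_X$ or $f_\epsilon$. There is $K\ge0$, depending only on the decay parameters, with the following properties.*

**(i):** *Uniformly over $\mathcal P$, $\ \sup_{t\in\mathbb R}|\hat f^{\rm ad}(t)-f_0(t)|=O_p(r_n(\log n)^K)$.*

**(ii):** *If $\bar C$ exceeds a constant depending only on the decay parameters, then $r_n(\log n)^{-K}$ is a lower bound on $\mathcal P$.*

**(iii):** *If $f_0=f_X$ and $\rho_x<\rho_\epsilon$, then (i) and (ii) hold with $K=0$.*

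**Corollary 1.** *The rate in Theorem 2 satisfies $r_n=n^{-\theta/2+o(1)}$, with $\theta$ as follows.*

| Case | $f_X$ | $f_\epsilon$ |
|---|---|---|
| $\rho_x=\rho_\epsilon=\rho>1$ | $\dfrac{2^{\rho-1}\mu_\epsilon}{\mu_x+2^{\rho-1}\mu_\epsilon}$ | $\dfrac{\bar\mu}{\mu_\epsilon+\bar\mu}$ |
| $\rho_x=\rho_\epsilon\le1$ | $\dfrac{\mu_\epsilon}{\mu_x+\mu_\epsilon}$ | $\dfrac{\mu_x}{\mu_x+\mu_\epsilon}\vee\dfrac12$ |
| $\rho_x>\rho_\epsilon$ | $1$ | $1/2$ |
| $\rho_x<\rho_\epsilon$ | $0$ | $1$ |

*If $\rho_x=0$, the rate for $f_X$ is $r_n\asymp(\log n)^{(1+\beta_x)/\rho_\epsilon}$.*

**Remark 6.** For a common exponent, the power of $n$ in KO's rate for $f_X$ is thus optimal exactly when $\rho\le1$. Their power for $f_\epsilon$ is optimal exactly when $\rho\le1$ and $\mu_x\ge\mu_\epsilon$. If $\rho_x>\rho_\epsilon$, their bound for $f_\epsilon$ is slower than every power of $n$, while the optimal power is $n^{-1/4}$. In the last three rows of the table, an endpoint $v\in\{0,u\}$ already yields the optimal power. Our main additions in those rows are the lower bound and the adaptation.

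### 3.2. Confidence bands for density functions

For a common exponent $\rho>1$ and $\tau\in(0,1)$, define

$$\hat\sigma_n=\frac1{\pi\sqrt n}\int_0^U\frac{du}{|\check\varphi_1(\lambda u)\check\varphi_2((1-\lambda)u)|},\qquad \hat{\mathcal C}(t)=\Big[\hat f_U(t)\pm\hat\sigma_n\sqrt{\log(1/\tau)}\Big].$$

**Theorem 3.** *Assume the conditions of Lemma 2 and the undersmoothing condition $\sqrt nM(U)\to0$.*

**(i):** $\liminf_{n}\inf_{\mathcal P}\Pr\{f_0(t)\in\hat{\mathcal C}(t)\text{ for all }t\in\mathbb R\}\ge1-\tau$.

**(ii):** *Fix a model in $\mathcal P$ such that $\operatorname{Im}\{\varphi_k'(u)/\varphi_k(u)\}=o(u^{\rho-1})$ as $u\to\infty$ for $k=1,2$. For every interval $\mathcal T$ of positive length, $\Pr\{f_0(t)\in\hat{\mathcal C}(t)\text{ for all }t\in\mathcal T\}\to1-\tau$.*

**(iii):** *If $M(U)=(\sqrt n\log n)^{-1}$, then $\hat\sigma_n=O_p(n^{-\theta/2}(\log n)^K)$ for some $K$.*

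The phase condition in (ii) holds, for example, when $X$ and $\epsilon_1$ are each the sum of a normal variable and an independent centered gamma variable.

The band $\hat{\mathcal C}$ depends on the decay parameters through $\lambda$ and $U$. The next band does not, and it covers all exponents.

**Proposition 1.** *Let Assumptions M and S hold, and put $\hat w_n=(\log n)\hat U|\hat\varphi(\hat U;\hat v(\hat U))|$. Then*

$$\inf_{\mathcal P}\Pr\Big\{\sup_{t\in\mathbb R}|\hat f^{\rm ad}(t)-f_0(t)|\le\hat w_n\Big\}\to1,$$

*and $\hat w_n=O_p(r_n(\log n)^K)$ uniformly over $\mathcal P$ for some $K$.*

## Appendix A. Proofs

**Notation and elementary facts.** Call a positive function $a$ *almost decreasing* if $a(u')\lesssim a(u)$ for $u'\ge u\ge0$. Each $m_k$ is continuous, positive and eventually decreasing, so it is almost decreasing. Rescaling the maximizer in (6) by $u/u'$ shows that $\kappa$, and hence $M$, is almost decreasing. We also use

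$$m_1(v)m_2(u-v)\lesssim\kappa(|u|),\qquad M(|u|)\lesssim m_\epsilon(u/2),\qquad \int_U^\infty m_0(s)\,ds\lesssim U^{1-\rho_0}m_0(U), \tag{16}$$

for $u,v\in\mathbb R$ and $U\ge1$. The first bound follows from $|v|+|u-v|\ge|u|$. The second holds because $m(u,v)$ always contains a factor $m_\epsilon$ whose argument has modulus at least $|u|/2$. The third follows from l'Hôpital's rule.

**Lemma 3.** *Fix $A>0$. The following statements hold uniformly over all $U\ge0$ with $|\log\{\sqrt nM(U)\}|\le A\log\log n$.*

**(a):** *$U\to\infty$, $U\lesssim(\log n)^{1/\rho_\epsilon}$, and $(\log n)^{-A}\lesssim m_0(U)/m_0(U_n)\lesssim(\log n)^A$.*

**(b):** *If $f_0=f_X$ and $\rho_x<\rho_\epsilon$, then $U^{1-\rho_0}m_0(U)\asymp r_n$ and $\int_0^U\kappa(U)/\kappa(u)\,du\lesssim U^{1-\rho_0}$.*

*Proof.* The first two claims in (a) follow from the positivity and continuity of $M$ and from (16). The ratios $m_0(U)/m_0(U_n)$ and $\kappa(U)/\kappa(U_n)$ are both $\gtrsim1$ if $U\le U_n$, and both $\lesssim1$ otherwise. Their product lies between $(\log n)^{-A}$ and $(\log n)^A$. So each ratio does too, up to constants.

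In case (b), put $\mu'=2^{(\rho_\epsilon-1)\vee0}\mu_\epsilon$. Then

$$\log\kappa(u)=-u^{\rho_\epsilon}/\mu'+O(\log(2+u)).$$

Hence $U_n^{\rho_\epsilon}\asymp\log n$, and the bound on $\kappa(U)/\kappa(U_n)$ gives $U^{\rho_\epsilon}-U_n^{\rho_\epsilon}=O(\log\log n)$. Therefore $U/U_n=1+O(\log\log n/\log n)$ and $U^{\rho_x}-U_n^{\rho_x}\to0$. This proves the first claim.

For a large constant $A'$, the same expansion gives $\kappa(U)/\kappa(u)\le1/\log n$ whenever $u\le U(1-A'\log\log n/\log n)$. The integral is thus $\lesssim U\log\log n/\log n=o(U^{1-\rho_x})$. ∎

### A.1. Proof of Lemma 1

**Step 1: The event $\Omega_n$.** For a large constant $C$, let

$$\Omega_n=\Big\{\sup_{|u_1|\vee|u_2|\le n}\big(|\hat\psi-\psi|+|\hat\psi_D-\psi_D|\big)(u_1,u_2)\le C\delta_n\Big\}.$$

Truncate $D$ at $n^{1/3}$. By the fourth moment bound, this changes some observation with probability $O(n^{-1/3})$, and it changes $\psi_D$ by $O(1/n)$.

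Since $n^{1/3}\delta_n\to0$, Bernstein's inequality for the real and imaginary parts bounds the probability of a deviation above $C\delta_n/2$ at a given point by $O(n^{-5})$. Take a union bound over a grid of mesh $1/n$, which has $O(n^4)$ points.

The functions $\hat\psi$ and $\hat\psi_D$ are Lipschitz with constant $n^{-1}\sum_j(1+|D_j|)(|V_{1,j}|+|V_{2,j}|)$. The mean of this constant is bounded and is a Lipschitz constant for $\psi$ and $\psi_D$. The error between grid points is therefore $O_p(1/n)$, and $\inf_{\mathcal P}\Pr(\Omega_n)\to1$.

**Step 2: The pilots.** Work on $\Omega_n$. For $s\in[0,1]$, the denominators in (3) are bounded away from zero and the numerators are bounded. Hence $\bar\varphi_k/\varphi_k=1+O(\delta_n)$ on $[0,1]$.

The population values of the $2J$ terms $\hat\psi$ in $\check\varphi_1(v)$ all have modulus $\gtrsim m_0(u)m_1(v)$. So $\varphi_1(v)/\check\varphi_1(v)$ is a product of $3J\le3(1+u)$ factors of the form

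$$\big[1+O\big(\delta_n/\{m_0(u)m_1(v)\}\big)\big]^{\pm1}.$$

The same holds for $\varphi_2(u-v)/\check\varphi_2(u-v)$, with $m_2(u-v)$ in place of $m_1(v)$. The moduli of all these $O$-terms sum to $O(e_n(u,v))$. This proves (7) when $c$ is small.

Finally, (8) follows from (7), (2) and $|\hat\psi(v,u-v)|\lesssim m(u,v)+\delta_n$. ∎

### A.2. Proof of Lemma 2

By (10) and (11), $U^\rho\asymp\log n$. Choose $c_1\in(0,1/\mu_*)$ such that $m_1(\lambda u)+m_2((1-\lambda)u)\lesssim e^{-c_1u^\rho}$. Both $e^{c_1u^\rho}M(u)$ and $e^{c_1u^\rho}\kappa(u)$ are almost decreasing. For $0\le u\le U$, it follows that

$$e_n(u,\lambda u)\lesssim\frac{U\delta_ne^{-c_1u^\rho}}{M(u)}\lesssim\frac{U\delta_ne^{-c_1U^\rho}}{M(U)}\le n^{-c}. \tag{17}$$

On $\Omega_n$, (8) and (17) give, for some $c'>0$,

$$\left|\hat\varphi(u;\lambda u)-\varphi_0(u)-\frac{(\hat\psi-\psi)(\lambda u,(1-\lambda)u)}{\varphi_*(u)}\right|\lesssim\frac{U\delta_ne^{-c_1u^\rho}+n^{-c}\delta_n}{\kappa(u)}\lesssim\frac{n^{-1/2-c'}}{\kappa(U)}. \tag{18}$$

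Integrate over $[0,U]$ and use $f_0(t)=\pi^{-1}\operatorname{Re}\int_0^\infty e^{-\mathrm iut}\varphi_0(u)\,du$. The integral over $(U,\infty)$ is bounded by (16). ∎

### A.3. Proof of Theorem 1 (i)

By (14) and (16), it suffices to show that $\int_0^U|\hat\varphi^{\rm opt}-\varphi_0|=O_p(m_0(U)/L)$. Write

$$\Phi(u,v)=\psi(v,u-v)=E[e^{\mathrm i(uV_2+vD)}],\qquad I=[\lambda U-W,\lambda U+W].$$

**Step 1: Local expansion.** Let $u=U+s/L$ and $v=\lambda U+wW$, with $|s|\vee|w|\le(\log U)^3$. The function $G(u,v)=v^\rho/\mu_1+(u-v)^\rho/\mu_2$ is homogeneous of degree $\rho$, so

$$G(u,v)=U^\rho G(1+sU^{-\rho},\lambda+wU^{-\rho/2}).$$

At $(1,\lambda)$ we have $G=1/\mu_*$, $\partial_vG=0$, $\partial_uG=\rho/\mu_*$ and $\partial_v^2G=g''(\lambda)>0$. Put $b_0=\rho/\mu_0$, $b_1=\rho/\mu_*$ and $b_2=g''(\lambda)/2$. Taylor's formula gives $G(u,v)=U^\rho/\mu_*+b_1s+b_2w^2+o(1)$. Consequently,

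$$m_0(u)\asymp m_0(U)e^{-b_0s},\qquad m_1(v)m_2(u-v)\asymp\kappa(U)e^{-b_1s-b_2w^2}. \tag{19}$$

For $u\in[U_0,U]$ and $v\in I$, we have $s=1-z$ and $|w|\le1$, and hence

$$|\varphi_1(v)\varphi_2(u-v)|\asymp\kappa(U)e^{b_1z}. \tag{20}$$

**Step 2: Frequencies below $U_0$.** The cutoff satisfies (11), and $n^{-1/2}/\kappa(U)=U^\gamma m_0(U)$. By (19), $\kappa(U_0)\gtrsim\kappa(U)e^{b_1(\log U)^2}$. On $\Omega_n$, (18) therefore yields

$$\int_0^{U_0}|\hat\varphi^{\rm opt}-\varphi_0|\lesssim U^{1+\gamma}m_0(U)\big\{(\log n)^{1/2}e^{-b_1(\log U)^2}+n^{-c}\big\}=o(m_0(U)/L).$$

**Step 3: Removing the pilots.** For $u\in[U_0,U]$, let $\varphi^\circ(u)$ be (15) with $\varphi_1,\varphi_2$ in the denominator. For $v\in I$, we have $m(u,v)\gtrsim M(U)=n^{-1/2+o(1)}$. Both $v$ and $u-v$ are of order $U$, so $e_n(u,v)\le n^{-c}$.

Expanding $\omega_{u,j}$ shows that $\tilde\Phi(u,v)$ is a linear combination of 27 values of $\hat\psi$ with fixed coefficients. All of them lie in the range $|s|\vee|w|\le5z$ of (19). On $\Omega_n$, therefore,

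$$|\tilde\Phi(u,v)|\lesssim M(U)e^{Kz}+\delta_n\le M(U)n^{o(1)}.$$

By (7) and (20), $|\hat\varphi^{\rm opt}(u)-\varphi^\circ(u)|\le n^{-c+o(1)}m_0(U)$. The integral of this bound over $[U_0,U]$ is $o(m_0(U)/L)$.

**Step 4: Bias of $\varphi^\circ$.** The difference $E[\tilde\Phi(u,v)]-\Phi(u,v)$ is a linear combination, with fixed coefficients, of the terms

$$\Phi\big(u+(j_1+j_2)z/L,\ v+j_1z/L+j_3zW\big),\qquad (j_1,j_2,j_3)\in\{0,1,2\}^3\setminus\{0\}.$$

Apply (19) at these shifted points. There are two cases.

- If $j_1+j_2\ge1$, then $s\ge1$, and the term is $O(M(U))$.
- If $j_1=j_2=0$, then $s=1-z$ and $w\ge z-1\ge0$. The term has modulus $\lesssim M(U)\exp\{(b_0+b_1)(z-1)-b_2(z-1)^2\}\lesssim M(U)$.

By (20), $|E[\varphi^\circ(u)]-\varphi_0(u)|\lesssim m_0(U)e^{-b_1z}$.

**Step 5: Variance of $\varphi^\circ$.** Let $\omega_u$ be the weight of a generic observation, and put

$$Q_u(d)=\frac1{2W}\int_I\frac{e^{\mathrm ivd}}{\varphi_1(v)\varphi_2(u-v)}\,dv.$$

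The variance of $\varphi^\circ(u)$ is at most $n^{-1}E|\omega_uQ_u(D)|^2$. Put $a=e^{-b_1z}/\kappa(U)$. By (20) and Plancherel's identity, $\|Q_u\|_\infty\lesssim a$ and $\|Q_u\|_2^2\lesssim a^2/W$. We bound the expectation in two ways.

First, $|\omega_u|^2\lesssim(z/L)^4(Z_0+Z_1)^4$. Given $(Z_0,Z_1)$, the variable $D=Z_1-Z_2$ has a density bounded by $\|f_2\|_\infty\lesssim1$. Hence

$$E|\omega_uQ_u(D)|^2\lesssim z^4a^2L^{-4}W^{-1}.$$

Second, each of $V_1,V_2,D$ omits exactly one of $Z_0,Z_1,Z_2$. Let $Z_k$ have the largest modulus and $Z_l$ the second largest. One of $V_1,V_2$ contains $Z_k$, and its factor in $|\omega_u|^2$ is at most $(2z|Z_k|/L)^4$. The factor of the variable that omits $Z_k$ is at most $(2zW|Z_l|)^4$, because $1/L\le W$. The remaining factor is at most 16. Thus $|\omega_u|^2\lesssim z^8L^{-4}W^4\sum_{k\ne l}Z_k^4Z_l^4$. By independence,

$$E|\omega_uQ_u(D)|^2\lesssim z^8a^2L^{-4}W^4.$$

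Take the smaller of the two bounds and use (14). The variance is

$$\lesssim z^8a^2n^{-1}U^{-2\gamma}=z^8e^{-2b_1z}m_0(U)^2.$$

Together with Step 4, this gives

$$E\int_{U_0}^U|\varphi^\circ-\varphi_0|\lesssim\frac{m_0(U)}L\int_1^\infty z^4e^{-b_1z}dz\lesssim\frac{m_0(U)}L.$$

Markov's inequality and Steps 2 and 3 complete the proof. ∎

### A.4. Proof of the upper bounds in Theorem 2 and of Proposition 1

The function $\hat M$ is continuous, at most one, and equal to one at zero. Hence $\hat U\le\sqrt n$, and $\hat M(u)\ge(1+u)n^{-1/2}\log n$ on $[0,\hat U]$, with equality at $\hat U$. This threshold is of larger order than $\delta_n$. On $\Omega_n$ we therefore have

$$m(u,\hat v(u))\asymp\hat M(u)\asymp M(u)\quad(u\le\hat U),\qquad M(\hat U)\asymp(1+\hat U)n^{-1/2}\log n.$$

By (16), $\hat U\lesssim(\log n)^{1/\rho_\epsilon}$. So Lemma 3 applies to $\hat U$ with $A=2+1/\rho_\epsilon$.

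For $u\le\hat U$, we have $e_n(u,\hat v(u))\lesssim(1+u)\delta_n/M(u)\lesssim(\log n)^{-1/2}$. Then (8) gives

$$|\hat\varphi(u;\hat v(u))-\varphi_0(u)|\lesssim\frac{(1+u)\delta_n}{\kappa(u)}\lesssim\frac{m_0(\hat U)}{(\log n)^{1/2}}\cdot\frac{\kappa(\hat U)}{\kappa(u)}. \tag{21}$$

Adding the tail bound in (16), we obtain

$$\sup_{t}|\hat f^{\rm ad}(t)-f_0(t)|\lesssim m_0(\hat U)\Big\{\int_0^{\hat U}\frac{\kappa(\hat U)}{\kappa(u)}du+\hat U^{1-\rho_0}\Big\}\lesssim\hat Um_0(\hat U).$$

The last bound and Lemma 3 (a) prove Theorem 2 (i). The middle bound and Lemma 3 (b) prove the upper bound in (iii).

Finally, (21) at $u=\hat U$ gives $\hat w_n\asymp(\log n)\hat Um_0(\hat U)$ on $\Omega_n$. Both claims of Proposition 1 follow. ∎

### A.5. Proof of the lower bounds in Theorems 1 and 2

Let $U\to\infty$ be nonrandom with $U\lesssim(\log n)^{1/\rho_\epsilon}$, and put $L=U^{\rho_0-1}$. The construction uses two spatial scales $R_1,R_2\ge1$.

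- For Theorem 1, take $U$ as in (14) and $(R_1,R_2)=(L,1\vee W^{-1})$.
- For Theorem 2, take $R_1=R_2=1$. The sequence $U$ is chosen in Step 4.

**Step 1: The first hypothesis.** For even $N\ge6$, let $k_N$ be the density proportional to the convolution of $\{\sin(t/N)/t\}^N$ with the standard normal density. It is even and satisfies $k_N(t)\asymp\langle t\rangle^{-N}$. Its Fourier transform is a B-spline times a Gaussian function. This transform is nonnegative, supported on $[-1,1]$, and $N-2$ times continuously differentiable.

For $k\in\{x,\epsilon\}$, take a smooth, even, positive function $q_k$ that equals $m_k$ outside $(-1,1)$. The function $q_k$ and all its derivatives are integrable. Its inverse Fourier transform therefore satisfies $|\mathcal F^{-1}q_k(t)|\lesssim\langle t\rangle^{-12}$.

Use $N=6$ for the target density and $N=12$ for the other one. Choose $B$ with $|\mathcal F^{-1}q_k|\le Bk_N/2$, and let the density be proportional to

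$$\mathcal F^{-1}q_k(t)+Bk_N(t)+R_1^{-5}k_N(t/R_1)+R_2^{-5}k_N(t/R_2).$$

The normalizing constant is of order one. The density is even and has a bounded fourth moment. Its characteristic function is $\asymp m_k$ everywhere, and equals a constant multiple of $m_k$ outside $(-1,1)$.

Let $N_k$ be the value of $N$ for $Z_k$. Thus $N_0=6$, $N_1\in\{6,12\}$ and $N_2=12$.

**Step 2: The second hypothesis.** Fix a nonzero smooth function $\zeta\ge0$ with compact support in $(0,1)$. For a small constant $\vartheta>0$, replace $\varphi_0$ by $\tilde\varphi_0=\varphi_0+\Delta$, where

$$\Delta(u)=\vartheta\,m_0(U)e^{\mathrm iut_0}\zeta(L(|u|-U)). \tag{22}$$

When the target is $f_\epsilon$, this replacement is made for both errors.

On the support of $\Delta$, we have $U\le|u|\le U+1/L\le2U$ and $m_0(u)\asymp m_0(U)$. Hence $|\Delta|\le\varphi_0/2$ for small $\vartheta$. The function $\mathcal F^{-1}\Delta$ is real, and all its moments vanish. Uniformly in $t$,

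$$|\mathcal F^{-1}\Delta(t)|\lesssim m_0(U)L^{-1}\langle(t-t_0)/L\rangle^{-6}=o(\langle t\rangle^{-6}),$$

because $m_0(U)L^{-1}(1\vee L)^6\to0$. So $\tilde f_0=f_0+\mathcal F^{-1}\Delta$ is a density with the same first four moments as $f_0$. Both hypotheses lie in $\mathcal P$ once $\bar C$ is large enough, and

$$\tilde f_0(t_0)-f_0(t_0)=\frac{\vartheta\,m_0(U)}{\pi L}\int\zeta. \tag{23}$$

For some $K$ depending only on the decay parameters, the construction also gives

$$|\varphi_k^{(l)}(v)|\lesssim(U\langle v\rangle)^Km_k(v),\qquad 0\le l\le N_k-2. \tag{24}$$

The same bound holds for $\tilde\varphi_0$.

**Step 3: The $\chi^2$ divergence.** Let $p$ and $\tilde p$ be the densities of $(V_2,D)$ under the two hypotheses. This pair is an invertible linear function of $(Y_1,Y_2)$. Restricting the following integral to $|t|\le1$ gives

$$p(y,d)=\int f_0(y-t)f_1(d+t)f_2(t)\,dt\gtrsim(R_1R_2)^{-5}\langle y/R_1\rangle^{-6}\langle d/R_2\rangle^{-N_1}.$$

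For the target $f_X$, the Fourier transform of $\tilde p-p$ is $\Gamma(u,v)=\Delta(u)\varphi_1(v)\varphi_2(u-v)$. By Plancherel's identity,

$$\chi^2:=\int\frac{(\tilde p-p)^2}p\lesssim(R_1R_2)^5\sum_{j\in\{0,3\}}\ \sum_{l\in\{0,N_1/2\}}R_1^{-2j}R_2^{-2l}\|\partial_u^j\partial_v^l\Gamma\|_2^2. \tag{25}$$

This uses at most $N_1/2\le N_1-2$ derivatives of $\varphi_1$ and at most $9\le N_2-2$ derivatives of $\varphi_2$. By (24), on the support of $\Delta$,

$$|\partial_u^j\partial_v^l\Gamma(u,v)|\lesssim(U\langle v\rangle)^Km_0(U)m_1(v)m_2(u-v). \tag{26}$$

For the target $f_\epsilon$, change the law of $\epsilon_1$ first and that of $\epsilon_2$ second. This writes $\tilde p-p$ as a sum of two terms, and the first has transform $\Gamma$. For the second term, exchange $Y_1$ and $Y_2$, which leaves the first hypothesis invariant. Its transform becomes $\Gamma$ with $\tilde\varphi_0(-v)$ in place of $\varphi_1(v)$.

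The function $\tilde\varphi_0(-v)$ satisfies (24) and equals $\varphi_1(v)$ for $|v|\le U$. Steps 4 and 5 therefore apply to both terms. For either target, it remains to bound the right side of (25).

**Step 4: The bound for Theorem 2.** Since $m_1=m_\epsilon$, (16) gives $m_1(v)m_2(u-v)\lesssim\kappa(U)\wedge m_\epsilon(v)$ for $|u|\ge U$. Insert this into (26), and split the integral over $v$ at $|v|=(\log n)^{2/\rho_\epsilon}$. We obtain

$$\chi^2\lesssim(\log n)^{K_1}\{M(U)^2+n^{-2}\},$$

where $K_1>0$ depends only on the decay parameters.

Choose $U$ with $M(U)=n^{-1/2}(\log n)^{-K_1}$. Lemma 3 (a) shows that this choice is allowed, and then $n\chi^2\to0$. By the same lemma, the separation (23) is $\gtrsim r_n(\log n)^{-K}$. In the case of Theorem 2 (iii), it is $\asymp r_n$.

**Step 5: The bound for Theorem 1.** By Hermitian symmetry, it suffices to consider $u\in[U,U+1/L]$. Put $\eta_0=\{\lambda\wedge(1-\lambda)\}/2$.

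Suppose first that $|v/U-\lambda|>\eta_0$. Then $|v/u-\lambda|\ge\eta_0/2$, so $g(v/u)\ge g(\lambda)+c(1+|v/u|^\rho)$. It follows that

$$m_1(v)m_2(u-v)\lesssim\kappa(U)e^{-c(U^\rho+|v|^\rho)}.$$

By (26), this region contributes at most a multiple of $U^Ke^{-cU^\rho}M(U)^2=o(1/n)$ to (25).

Suppose next that $|v/U-\lambda|\le\eta_0$, and put $w=(v-\lambda U)/W$. Here $\varphi_1(v)\varphi_2(u-v)$ is a bounded constant times $e^{-H(u,v)}$, where $H=-\log\{m_1(v)m_2(u-v)\}$. On $[\lambda-\eta_0,\lambda+\eta_0]$, the function $g''$ is bounded above and away from zero. Since $U^\rho(v/U-\lambda)^2=w^2$, we get

$$e^{-H}\lesssim\kappa(U)e^{-cw^2}.$$

Direct differentiation, using $g'(\lambda)=0$ and $U^{\rho-2}=W^{-2}$, gives

$$|\partial_uH|\lesssim L,\qquad |\partial_vH|=|u^{\rho-1}g'(v/u)+O(1/U)|\lesssim\langle w\rangle/W,$$

$$|\partial_u^j\partial_v^lH|\lesssim U^{\rho-j-l}\le W^{-j-l}\le L^jW^{-l}\qquad(j+l\ge2).$$

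Also, $|\Delta^{(j)}|\lesssim\vartheta L^jm_0(U)$. The chain and product rules now yield

$$|\partial_u^j\partial_v^l\Gamma|\lesssim\vartheta L^jW^{-l}\langle w\rangle^le^{-cw^2}M(U).$$

Recall that $R_1=L$ and $R_2=1\vee W^{-1}$. By (14), this region contributes to (25) at most a multiple of

$$(LR_2)^5\,\vartheta^2M(U)^2\,\frac WL=\vartheta^2U^{2\gamma}M(U)^2=\frac{\vartheta^2}n.$$

Hence $n\chi^2\le1/2$ for small $\vartheta$. By (14), the separation (23) is $\asymp r_n^*$.

**Step 6: Conclusion.** We use three standard facts (Tsybakov, 2009, Chapter 2). The two error probabilities of any test sum to at least $1-\mathrm{TV}$. Pinsker's inequality gives $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$. For $n$ independent observations, $\mathrm{KL}\le n\chi^2$.

In both cases, therefore, $\mathrm{TV}\le1/2$. Under one of the two hypotheses, any estimator errs by at least half of (23) with probability at least $1/4$. This proves (12). ∎

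### A.6. Proof of Corollary 1

By (16), $\log U_n=O(\log\log n)$. It thus suffices to show that $\log m_0(u)/\log M(u)\to\theta$ as $u\to\infty$.

For a common exponent $\rho$, we have $\log\kappa(u)=-u^\rho\min_{[0,1]}g+O(\log u)$. The minimum is given by (9) if $\rho>1$. By concavity, it equals $1/(\mu_1\vee\mu_2)$ if $\rho\le1$. This gives the first two rows.

If the target has the strictly larger exponent, then $\log\kappa(u)=o(u^{\rho_0})$, so $\theta=1$.

Let the target be $f_\epsilon$ with $\rho_x>\rho_\epsilon$. Then $\kappa(u)\ge m_\epsilon(u)$, so the maximizer in (6) satisfies $u-v=o(u)$. Hence $\log\kappa(u)/\log m_\epsilon(u)\to1$ and $\theta=1/2$.

Let the target be $f_X$ with $\rho_x<\rho_\epsilon$. The proof of Lemma 3 gives $U_n\asymp(\log n)^{1/\rho_\epsilon}$. This yields $\theta=0$ and the stated rate for $\rho_x=0$. ∎

### A.7. Proof of Theorem 3

**Step 1: Reduction to one frequency.** Put $L=U^{\rho-1}$, and let $\sigma_n$ be $\hat\sigma_n$ with $|\varphi_*|$ in the denominator. By (7) and (17), $\hat\sigma_n/\sigma_n\to1$ on $\Omega_n$.

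Let $\nu_n$ be the probability measure on $[0,U]$ with density proportional to $1/|\varphi_*|$. Since $U^\rho-u^\rho\ge L(U-u)$, (10) gives $\kappa(U)/\kappa(u)\lesssim e^{-cL(U-u)}$ on $[0,U]$. Moreover, $\kappa(u)\asymp\kappa(U)$ on $[U-1/L,U]$. Hence

$$\sigma_n\asymp\frac1{\sqrt nL\kappa(U)}=\frac{m_0(U)/L}{\sqrt nM(U)},\qquad\int(U-u)\,\nu_n(du)\lesssim\frac1L\to0. \tag{27}$$

In particular, the remainder in Lemma 2 is $o(\sigma_n)$.

Write $\varphi_*=|\varphi_*|e^{\mathrm i\alpha}$ with $\alpha$ continuous, and let

$$\xi_n(u)=n^{-1/2}\sum_{j=1}^n\big(e^{\mathrm iuS_j}-E[e^{\mathrm iuS_j}]\big).$$

Then $E|\xi_n(u)-\xi_n(U)|\le(U-u)(E[S_1^2])^{1/2}$. By Lemma 2 and (27), uniformly in $t\in\mathbb R$ and over $\mathcal P$,

$$\frac{\hat f_U(t)-f_0(t)}{\hat\sigma_n}=\operatorname{Re}\Big\{\xi_n(U)\int e^{-\mathrm iut-\mathrm i\alpha(u)}\nu_n(du)\Big\}+o_p(1). \tag{28}$$

**Step 2: Proof of (i).** The main term of (28) has modulus at most $|\xi_n(U)|$. The summands of $\xi_n(U)$ are bounded. Both $E[e^{\mathrm iUS_1}]$ and $E[e^{2\mathrm iUS_1}]$ tend to zero uniformly over $\mathcal P$.

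By Lindeberg's theorem, along any sequence of models in $\mathcal P$, the real and imaginary parts of $\xi_n(U)$ converge jointly to independent $N(0,1/2)$ variables. Thus $\Pr\{|\xi_n(U)|^2\le\log(1/\tau)\}\to1-\tau$ uniformly. The limit law is continuous, so (i) follows.

**Step 3: Proof of (ii).** The phase condition gives $\sup_{[0,U]}|\alpha'|=o(L)$. By (27), the integral in (28) equals $e^{-\mathrm iUt-\mathrm i\alpha(U)}+o(1)$, uniformly for bounded $t$.

For large $U$, the factor $e^{-\mathrm iUt}$ covers the unit circle as $t$ runs over a fixed bounded subinterval of $\mathcal T$. Together with the upper bound in Step 2, this gives

$$\sup_{t\in\mathcal T}|\hat f_U(t)-f_0(t)|/\hat\sigma_n=|\xi_n(U)|+o_p(1),$$

which proves (ii).

**Step 4: Proof of (iii).** By (10), $m_0(U)\lesssim U^KM(U)^\theta$. Insert this and $M(U)=(\sqrt n\log n)^{-1}$ into (27). ∎
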